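\documentclass[final,journal,letterpaper,oneside,twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{Information Density in Resistive Memories with Imperfect Selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resistive memories use nonlinear selectors to suppress sneak currents. This paper bounds how much a given selector can store, over all codes, geometries and biasing schemes. Wires have no resistance, and a conducting cell dissipates a power $p(v)$ that is any nondecreasing function of the magnitude of its voltage. Cells are binary and are read one at a time at voltage $V$, with sneak power at most $\theta p(V)$. Let $\nu$ be the geometric mean of $p(V)/p(v)$ over $0<v<V$, and let $\sigma=64(1+\theta)\nu^2$. A device with $n$ wires and $N$ cells is shown to store at most $\min\{N,\sigma n\log(3+3N/(\sigma n))\}$ bits. For $\theta\ge1/2$, a family of threshold selectors attains this bound in square crossbars to within an absolute constant factor. Conversely, for fixed $\theta>0$, every characteristic supports at least a constant times $\nu^{2/3}$ independently writable cells per wire in a large enough crossbar. Neither exponent can be improved, and the number of such cells per wire is bounded exactly when $\log p$ is integrable. A bound on the information density of multi-layer devices follows.
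\end{abstract}

\begin{IEEEkeywords}
Memristors, selectors, sneak paths, extremal graph theory, memory architecture, information theory.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{esistive} memories record data as high and low resistances at the crossings of a grid of wires. Because a cell has only two terminals, the current meant for one cell can also pass through chains of other cells. These ``sneak paths'' waste power and can make a high resistance look low. The usual remedy is to give each cell a selector, an element that conducts well at the read voltage and poorly below it. Since no selector is perfect, a basic question is how much information a given one allows us to store.

Capacity has mostly been studied for cells that are ideal switches. Sotiriadis~\cite{sotiriadis} showed that a square crossbar with $n$ wires then stores only on the order of $n\log n$ bits. Cassuto \textit{et al.}~\cite{cassuto} designed codes for this model and traded read power for capacity by grounding wires, an approach continued in~\cite{kirgec}. Rumsey, Draper and Kschischang~\cite{rumsey} counted the sneak-path-free patterns of multi-layer devices, and obtained a positive information density by tiling narrow arrays isolated by diodes. They name power consumption, finite conductances and self-selecting cells as matters for further study. Channel models have also been developed for selectors that fail at random~\cite{benhur,song} and for resistive wires~\cite{chen}.

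The circuits literature treats realistic selectors, typically for an uncoded array and a few standard biasing schemes~\cite{zhou,ciprut}. This leaves open how much could be gained from a better code, more layers, or a more elaborate bias. We know of no earlier bound that covers all of these choices for a general nonlinear cell.

We give such a bound here. Wires are assumed to have no resistance, and the power $p(v)$ in a conducting cell is any nondecreasing function of the magnitude of its voltage. Cells are read one at a time. In units where the read voltage and $p(1)$ are both 1, the other cells may dissipate at most $\theta$ while a high resistance is read. The relevant figure of merit turns out to be
\[
\nu=\exp\int_0^1\ln\frac1{p(v)}\,dv .
\]
Our results are as follows.
\begin{enumerate}
\item Every device with $n$ wires and $N$ cells stores at most $\sigma n\log(3+3N/(\sigma n))$ bits,\footnote{We write $\log$ for the logarithm to base 2.} where $\sigma=64(1+\theta)\nu^2$ (Theorem~\ref{thm:capacity}). For $\theta\ge1/2$ and $\nu\ge\eu^2$, a threshold selector in a square crossbar attains the smaller of this bound and $N$, up to an absolute constant factor (Theorem~\ref{thm:tight}).

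\item For fixed $\theta>0$, the largest possible number of independently writable cells per wire lies between constant multiples of $\nu^{2/3}$ and $\nu^2$. Both exponents are best possible (Corollary~\ref{cor:law}). We find the exact order of this number for threshold switches and for piecewise-linear diodes, and the exact exponent for exponential selectors (Theorem~\ref{thm:devices}).

\item If every wire needs peripheral area $\delta$, a device with $\ell$ layers has information density at most $(\sigma/\delta)\log(3+3\ell\delta/\sigma)$ (Theorem~\ref{thm:density}). For fixed finite $\nu$ and fixed $\theta$, with $\delta\ge1$ and $\ell$ even, the tiling of~\cite{rumsey} is therefore within a constant factor of the best geometry.
\end{enumerate}
We also give a bound for decoders that jointly process a fixed list of power measurements, each with all wires driven (Theorem~\ref{thm:joint}).

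These results rest on a statement about graphs: if every edge can be given unit voltage at bounded total power, then the average degree is $O(\nu^2)$, whatever the size of the graph. For $p(v)=v^2$ this follows from Foster's theorem on effective resistances~\cite{foster}. Kalman and Krauthgamer~\cite[Prop.~1.9]{kalman} extended Foster's upper bound to $p(v)=v^q$ with $q\le2$. For $q>2$, the range relevant to selectors, their upper bound is the number of edges. Our proof instead generalizes the Moore bound for graphs of large girth~\cite{alon}. The principle that paths must either disperse or form a forbidden cycle is used for fault-tolerant spanners in~\cite{bodwin}, and length-dependent thresholds on the number of colliding paths appear in~\cite{conlon}. We add a weighted version whose constant does not depend on the length of the cycle, and a choice of thresholds that produces the integral above.

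Section~\ref{sec:background} sets out the model. Section~\ref{sec:counting} proves the capacity bounds, and Section~\ref{sec:density} applies them to information density. Section~\ref{sec:encoding} gives the encoding schemes and treats particular selectors.

\section{Mathematical Background}\label{sec:background}

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on parameters declared to be fixed, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Devices and Measurements}

\begin{definition}[Device]
A device is a finite simple graph $\Gamma=(W,C)$ with $n=|W|$ vertices, called wires, and $N=|C|\ge1$ edges, called cells. A pattern is a set $G\subseteq C$. Its cells are in the low-resistance state, and the others are in the high-resistance state.
\end{definition}

A crossbar is a complete bipartite graph. A multi-layer array is a chain of these, and a tiling of isolated arrays is a disjoint union.

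\begin{definition}[Characteristic]
A characteristic is a nondecreasing function $p:[0,\infty)\to[0,\infty)$ with $p(0)=0$ and $p(1)=1$. A bias is a vector $x\in\mathbb R^W$ of wire potentials. For a cell $f=\{a,b\}$ we put $x(f)=|x_a-x_b|$. The power dissipated by a pattern $G$ is
\[
P_G(x)=\sum_{f\in G}p(x(f)).
\]
\end{definition}

Physically $p(v)=vI(v)$, where $I$ is the current through a low cell together with its selector. We do not assume that $p$ is convex or continuous.

\begin{definition}[Readable cell]
Fix $\theta\ge0$. A cell $e$ is readable in $G$ if some bias $x$ has $x(e)=1$ and sneak power $P_{G\setminus\{e\}}(x)\le\theta$.
\end{definition}

When $\theta<1$, the total power under such a bias is at least 1 if $e$ is low and at most $\theta$ if $e$ is high, so $1-\theta$ is a read margin. When $\theta\ge1$, the condition expresses only a power budget. The bias is arbitrary and may depend on $G$. This covers grounding, the $V/2$ and $V/3$ schemes, and reads in which unselected wires float. In a floating read at unit voltage, the measured current equals the total power.

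\begin{definition}[Capacity]
For $A\subseteq C$, let $T(A)$ be the number of patterns $G\subseteq A$ in which every cell of $A\setminus G$ is readable. The capacity of $\Gamma$ is $B(\Gamma)=\max_{A\subseteq C}\log T(A)$.
\end{definition}

Here $A$ is the set of cells in use. The rest stay high and are never read. Suppose that $\theta=0$ and that $p(v)>0$ for $v>0$. A high cell is then readable exactly when no path of low cells joins its ends, so $T(C)$ is the number of sneak-path-free patterns counted in~\cite{sotiriadis,rumsey}.

\begin{definition}[Free set]
A set $A$ of cells is free if every $e\in A$ is readable in the pattern $A$. We write $\beta=\beta(p,\theta)$ for the supremum of $|A|/n$ over all devices and all free sets.
\end{definition}

Every subset of a free set is free. The cells of a free set can be written independently, and read with biases that do not depend on the data. A single cell is free, so $\beta\ge1/2$.

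Leakage through high cells only adds sneak power, as do low cells that dissipate more than $p$. Our upper bounds on $B$ and $\beta$ therefore also hold for finite on/off ratios, and for nonidentical cells with lower envelope $p$.

\subsection{The Nonlinearity of a Cell}

\begin{definition}[Nonlinearity]
The nonlinearity of $p$ is the number $\nu=\nu(p)\in[1,\infty]$ given by
\[
\log\nu=\int_0^1\log\frac1{p(v)}\,dv .
\]
For $s\ge0$, let $t(s)$ be the length of the interval $\{v\ge0:p(v)<2^{-s}\}$.
\end{definition}

The function $t$ is nonincreasing, right-continuous and at most 1. If $p(v)<2^{-s}$ then $v\le t(s)$, and if $v<t(s)$ then $p(v)<2^{-s}$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_0^\infty t(s)\,ds=\log\nu .
\end{equation}

\begin{example}\label{ex:cells}
We will refer to three families.
\begin{itemize}
\item A \emph{threshold cell}, with $0<a<1$ and $\kappa\ge1$, has $p(v)=v^2/\kappa$ for $v\le a$ and $p(v)=v^2$ for $v>a$. Here $\nu=\eu^2\kappa^a$.
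\item An \emph{exponential cell} has $p(v)=v\sinh(\alpha v)/\sinh\alpha$ with $\alpha>0$. Since $v^2\le \eu^{\alpha(1-v)}p(v)\le v$ on $[0,1]$, we have $\nu\asymp\eu^{\alpha/2}$.
\item A \emph{power-law cell} has $p(v)=v^q$ with $q\ge2$, and $\nu=\eu^q$. A linear resistor has $q=2$.
\end{itemize}
\end{example}

\section{Counting Readable Arrays}\label{sec:counting}

We first bound the size of a free set, and then deduce a bound on the number of patterns.

\subsection{Sneak Paths in Dense Patterns}

In a graph of large degree, the successive steps of a random walk tend to be spread over more and more edges. Under a bias of bounded total power, such steps dissipate less and less. The spreading cannot continue forever. When it slows, walks from different neighbors of some vertex collide, and two of them form a sneak path. A schedule specifies how much spreading we demand at each step.

\begin{definition}[Schedule]
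A schedule of height $h>0$ is a sequence $h_1,h_2,\dots$ of numbers in $[0,h]$. Its levels are $s_1=h$ and $s_{j+1}=s_j+h_j$.
\end{definition}

\begin{lemma}\label{lem:walk}
Let $H$ be a nonempty finite simple graph. For each edge $e$, let $w_e$ be a nonnegative function on the edges with $w_e(e)=1$ and $\sum_f w_e(f)\le S$. Fix a schedule of height $h$, and suppose that $H$ has minimum degree $D\ge64\cdot2^hS$, where $S\ge1$. Then there are an edge $e$, an integer $K\ge2$, and a walk between the two ends of $e$ whose successive edges $g_1,\dots,g_K,f_{K-1},\dots,f_1$ satisfy
\begin{align}
w_e(f_j)&<2^{-s_j} &&(1\le j<K),\label{eq:f}\\
w_e(g_j)&<2^{h_K-s_j} &&(1\le j\le K).\label{eq:g}
\end{align}
\end{lemma}

\begin{IEEEproof}
An arc is an edge with a direction, and a walk is a sequence of arcs, with repetitions allowed. An arc has the weight of its edge, so each $w_e$ sums to at most $2S$ over arcs. Put
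\[
\eta_j=2^{-s_j-j-4}/S .
\]
Call a probability distribution on $r$-step walks \emph{spread} if, for each $j\le r$ and each arc $a$, the $j$th step equals $a$ with probability at most $\eta_j$.

Every vertex has a spread distribution of 0-step walks. Since $\eta_j\to0$ and $H$ is finite, no distribution of sufficiently long walks is spread. Hence there is an $r\ge0$ such that every vertex $v$ has a spread distribution $\mu_v$ of $r$-step walks starting at $v$, while some vertex $u$ has no spread distribution of $(r+1)$-step walks.

Choose distinct edges $e_i=\{u,v_i\}$ for $1\le i\le D$. Let $\mu$ be the law of the walk that steps from $u$ to a uniformly chosen $v_i$ and then follows $\mu_{v_i}$. For every $i$, every arc $a$ and $1\le j\le r$,
\begin{equation}\label{eq:joint}
\mu(\text{first edge is }e_i,\ \text{step }j+1\text{ is }a)\le\eta_j/D .
\end{equation}

\emph{Removing collisions.} We proceed in stages $K=1,\dots,r$. At stage $K$, group the remaining walks by their $(K+1)$th step, and remove every group of $\mu$-mass greater than $\eta_{K+1}/2$. Call these groups the \emph{bundles} of stage $K$. For $1\le j\le r+1$ and every arc $a$,
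\begin{equation}\label{eq:survive}
\mu(\text{survives all stages}<j,\ \text{step }j\text{ is }a)\le\eta_j/2 .
\end{equation}
For $j\ge2$ this holds by construction, and for $j=1$ it holds because $1/D\le\eta_1/2$.

Let $M$ be the total mass removed. If $M\le1/2$, then by~(\ref{eq:survive}), conditioning $\mu$ on the walks never removed would give a spread distribution at $u$. Therefore $M>1/2$.

\emph{Forming the walk.} Choose a bundle $Z$ with probability $\mu(Z)/M$, and let $K$ be its stage. Draw walks $\omega$ and $\omega'$ independently from $\mu$ conditioned on $Z$. Each has the law of $\mu$ conditioned on removal, which is at most $2\mu$.

Let $e$ be the first edge of $\omega$, and let $f_1,\dots,f_{K-1}$ be its next $K-1$ edges. Let $g_1,\dots,g_K$ be the first $K$ edges of $\omega'$. The two walks share their $(K+1)$th arc, so they are at the same vertex after $K$ steps. Thus $g_1,\dots,g_K,f_{K-1},\dots,f_1$ is a walk from $u$ to the other end of $e$.

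\emph{The edges $f_j$.} Fix $j\ge1$. By~(\ref{eq:joint}) and Markov's inequality, the probability that $K>j$ and~(\ref{eq:f}) fails at $j$ is at most
\[
2\sum_{i=1}^D\sum_a\frac{\eta_j}{D}\,2^{s_j}w_{e_i}(a)\le4S\eta_j2^{s_j}=2^{-j-2}.
\]

\emph{The edges $g_j$.} Condition on $Z$ and $\omega'$. By~(\ref{eq:joint}) and the definition of a bundle, each event $e=e_i$ has conditional probability at most
\[
\frac{\eta_K/D}{\eta_{K+1}/2}=\frac{2^{h_K+2}}{D}.
\]
Let $\bar w=D^{-1}\sum_iw_{e_i}$. If $K\ge j$, the conditional probability that~(\ref{eq:g}) fails at $j$ is at most
\[
\sum_{i=1}^D\frac{2^{h_K+2}}{D}\,2^{s_j-h_K}w_{e_i}(g_j)=2^{s_j+2}\,\bar w(g_j).
\]
The dependence on $K$ has canceled. By~(\ref{eq:survive}), the probability that $K\ge j$ and step $j$ of $\omega'$ is $a$ is at most $\eta_j$. So the probability that $K\ge j$ and~(\ref{eq:g}) fails at $j$ is at most
\[
\sum_a\eta_j2^{s_j+2}\,\bar w(a)\le8S\eta_j2^{s_j}=2^{-j-1}.
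\]

The failure probabilities sum to at most $1/4+1/2<1$, so some outcome satisfies all of~(\ref{eq:f}) and~(\ref{eq:g}). It has $K\ge2$, since $K=1$ would give $g_1=e$ and $w_e(e)<2^{h_1-h}\le1$.
\end{IEEEproof}

\subsection{Choosing a Schedule}

For a schedule of height $h$, and for $K\ge2$ and $0\le y\le h$, define
\begin{equation}\label{eq:L}
L_K(y)=\sum_{j=1}^{K-1}t(s_j)+\sum_{j=1}^{K}t(s_j-y).
\end{equation}
This function depends only on $h$ and $h_1,\dots,h_{K-1}$.

\begin{definition}[Admissible schedule]
A schedule is admissible for $p$ if $L_K(h_K)<1$ for all $K\ge2$.
\end{definition}

\begin{lemma}\label{lem:admissible}
If $p$ has an admissible schedule of height $h$, then $\beta(p,\theta)\le64(1+\theta)2^h$.
\end{lemma}

\begin{IEEEproof}
Let $X=64(1+\theta)2^h$, and suppose that a free set on $n$ wires has more than $Xn$ cells. Repeatedly deleting wires of degree at most $X$ leaves a nonempty free graph $H$ of minimum degree greater than $X$. For each cell $e$ of $H$, take a bias $x^e$ that shows it to be readable, and put $w_e(f)=p(x^e(f))$.

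Apply Lemma~\ref{lem:walk} with $S=1+\theta$. The resulting walk has $x^e(f_j)\le t(s_j)$ and $x^e(g_j)\le t(s_j-h_K)$. The triangle inequality gives $1=x^e(e)\le L_K(h_K)$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:schedule}
For every $h>2\log\nu$, there is an admissible schedule of height $h$.
\end{lemma}

\begin{IEEEproof}
Fix $\lambda<1$ with $\lambda h>2\log\nu$. Put $h_1=h$, and for $K\ge2$ put
\[
h_K=\max\{y\in[0,h_{K-1}]:L_K(y)\le\lambda\}.
\]
Since $L_K$ is nondecreasing and left-continuous, the maximum exists whenever the set is nonempty. It suffices to show that the set is never empty.

Suppose that it is first empty at $K=R$, and put $h_R=0$ and $s_0=0$. For $2\le K\le R$, we have $L_K(y)>\lambda$ on $(h_K,h_{K-1}]$. These intervals partition $(0,h]$. Hence
\begin{align*}
\lambda h&\le\sum_{K=2}^R\int_{h_K}^{h_{K-1}}L_K(y)\,dy\\
&=\sum_{j=1}^{R-1}h_j\,t(s_j)+\sum_{j=1}^R\int_0^{s_j-s_{j-1}}t(s_j-y)\,dy .
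\end{align*}
To obtain the second line, note that the term $t(s_j)$ occurs for $K>j$, that is, for $y\le h_j$. The term $t(s_j-y)$ occurs for all $y$ if $j=1$, and for $y\le h_{j-1}$ if $j\ge2$.

The second sum equals $\int_0^{s_R}t(s)\,ds$. In the first, the $h_j$ are nonincreasing, so $h_j\le s_j-s_{j-1}$ and $h_jt(s_j)\le\int_{s_{j-1}}^{s_j}t(s)\,ds$. By~(\ref{eq:fubini}), each sum is at most $\log\nu$. This contradicts $\lambda h>2\log\nu$.
\end{IEEEproof}

Letting $h$ decrease to $2\log\nu$ in these two lemmas proves the following.

\begin{theorem}\label{thm:free}
For every characteristic $p$ and every $\theta\ge0$,
\[
\beta(p,\theta)\le\sigma:=64(1+\theta)\nu^2 .
\]
\end{theorem}

\subsection{Device Capacity}

The patterns counted by $T(A)$ need not be free or even sparse, since only their high cells are constrained. We count them with the following result. A family $\mathcal G$ of sets \emph{shatters} a set $F$ if every subset of $F$ equals $G\cap F$ for some $G\in\mathcal G$.

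\begin{lemma}[Sauer~\cite{sauer}, Shelah~\cite{shelah}]\label{lem:sauer}
A family of subsets of an $N$-element set that shatters no set of more than $b$ elements has at most $\sum_{i\le b}\binom Ni$ members.
\end{lemma}

\begin{theorem}\label{thm:capacity}
If $\nu<\infty$, then every device with $n$ wires and $N$ cells satisfies
\begin{equation}\label{eq:capacity}
B(\Gamma)\le\min\left\{N,\ \sigma n\log\left(3+\frac{3N}{\sigma n}\right)\right\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The bound $N$ is immediate. Fix $A\subseteq C$, and suppose that the patterns counted by $T(A)$ shatter $F\subseteq A$. For each $e\in F$, one such pattern $G$ has $G\cap F=F\setminus\{e\}$. The cell $e$ is high in $G$, so it is readable in $G$, and hence in $F$. Thus $F$ is free, and $|F|\le b:=\sigma n$ by Theorem~\ref{thm:free}. With $z=b/(N+b)$, Lemma~\ref{lem:sauer} gives
\[
T(A)\le\sum_{i\le b}\binom Ni\le z^{-b}(1+z)^N\le\left(1+\frac Nb\right)^b\eu^{b}.
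\]
Taking logarithms and using $\eu<3$ completes the proof.
\end{IEEEproof}

Free sets play here the role that non-redundant sets play in the theory of sparsification~\cite{brakensiek}.

An $m\times m$ crossbar has $(m+1)^m$ patterns with at most one low cell per row, and these have no sneak paths~\cite{rumsey}. Comparing with~(\ref{eq:capacity}) gives the following.

\begin{corollary}
For fixed $\theta$ and fixed $p$ with $\nu<\infty$, an $m\times m$ crossbar with $m\ge2$ has $B\asymp m\log m$. If $p$ and $\theta$ vary with $m$, then storing a fixed positive number of bits per cell requires $(1+\theta)\nu^2\gtrsim m$.
\end{corollary}

The order of growth found in~\cite{sotiriadis} for ideal switches thus persists for every selector of finite nonlinearity.

\subsection{Joint Decoding}

One might hope to escape Theorem~\ref{thm:capacity} by combining many measurements, none of which isolates a cell. The next result limits this approach when the biases are fixed in advance and drive every wire. Such biases may also use voltages below the read voltage. We therefore assume $p(v)>0$ for $v>0$, and put
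\[
p_V(v)=\frac{p(Vv)}{p(V)},\qquad \nu_*=\sup_{0<V\le1}\nu(p_V).
\]
For exponential and power-law cells, $\nu_*\asymp\nu$.

\begin{definition}[Distinguishable patterns]
Fix biases $x^1,\dots,x^Q\in[0,1]^W$ and $0<\epsilon<1$, and put $Y_i(G)=1+P_G(x^i)$. Patterns $G$ and $G'$ are distinguishable if, for some $i$,
\[
|Y_i(G)-Y_i(G')|>\epsilon\,(Y_i(G)+Y_i(G')).
\]
\end{definition}

This describes a meter that reports a total power $P$ with error up to $\epsilon(1+P)$. No power budget is imposed.

\begin{theorem}\label{thm:joint}
Every nonempty family $\mathcal G$ of pairwise distinguishable patterns satisfies
\[
\log|\mathcal G|\lesssim\epsilon^{-2}\nu_*^2\,n\log^3(2N)\log(2Q),
\]
with an absolute implied constant.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:joint}.
\end{IEEEproof}

\section{Density Optimization}\label{sec:density}

Since capacity is tied to the number of wires, it pays to cut long wires into short ones, each with its own isolating element. Following~\cite{rumsey}, we give a cell unit area and charge an area $\delta>0$ for each wire. With at most $\ell$ layers of cells, a device occupies area at least $N/\ell+\delta n$. Its information density $\rho$ is its capacity divided by its area.

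\begin{theorem}\label{thm:density}
If $\nu<\infty$, then every device with at most $\ell$ layers has
\[
\rho\le\frac\sigma\delta\log\left(3+\frac{3\ell\delta}{\sigma}\right).
\]
\end{theorem}

\begin{IEEEproof}
Put $y=\ell\delta/\sigma$ and $z=N/(\ell\delta n)$. Since $1+yz\le(1+y)(1+z)$, Theorem~\ref{thm:capacity} gives
\[
\rho\le\frac\sigma\delta\cdot\frac{\log(3+3y)+\log(1+z)}{1+z}.
\]
Now use $\log(1+z)\le z\log\eu\le z\log(3+3y)$.
\end{IEEEproof}

For even $\ell$ and any positive integer $k$, the sneak-path-free tilings of~\cite{rumsey} approach the density
\[
\frac{(\ell/2)\log(2k+1)}{k+\ell\delta/2}.
\]
If $\delta\ge1$ and $k=\lceil\ell\delta/2\rceil$, this is at least $\log(1+\ell\delta)/(3\delta)$.

\begin{corollary}
Fix $\theta$, and fix $p$ with $\nu<\infty$. For $\delta\ge1$ and even $\ell$, the supremum of $\rho$ over all devices with at most $\ell$ layers is of order $\delta^{-1}\log(1+\ell\delta)$.
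\end{corollary}

In Theorem~\ref{thm:density}, the selector and the power budget act by reducing the peripheral area from $\delta$ to $\delta/\sigma$. Additional layers enter only through the logarithm.

\section{Encoding Schemes}\label{sec:encoding}

\subsection{Half-Bias Encoding Scheme}

The half-bias, or $V/2$, scheme puts the selected row at $1/2$, the selected column at $-1/2$, and all other wires at 0. Combined with a block version of the one-hot codes of~\cite{cassuto,rumsey}, it shows that Theorem~\ref{thm:capacity} is tight.

\begin{theorem}\label{thm:tight}
For every $\nu_0\ge\eu^2$ there is a threshold cell with $\nu=\nu_0$ that has the following property. For all $\theta\ge1/2$ and $m\ge1$, the capacity of the $m\times m$ crossbar is at least an absolute constant times the right side of~(\ref{eq:capacity}).
\end{theorem}

\begin{IEEEproof}
Take $a=1/2$ and $\kappa=\nu_0^2/\eu^4$. Put $D=\lfloor2\theta\kappa\rfloor$, so that $D\ge1$ and $D\asymp\sigma$ with absolute constants. If every row and column has at most $D$ low cells, the half-bias sneak power is at most $2Dp(1/2)=D/(2\kappa)\le\theta$. If $D\ge m$, all patterns qualify and $B=N$.

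Otherwise let $k=\lfloor m/D\rfloor$, and divide a $Dk\times Dk$ subarray into $D^2$ blocks of size $k\times k$. In each block, write any pattern with at most one low cell in each row and column. There are at least $\max\{2^k,k!\}$ choices per block. Hence
\[
B\gtrsim D^2k\log(2k)\gtrsim Dm\log(2m/D),
\]
which has the order of~(\ref{eq:capacity}) for $n=2m$ and $N=m^2$.
\end{IEEEproof}

\subsection{Large-Girth Encoding Scheme}

Half-bias makes no use of the behavior of $p$ below $1/2$. To exploit that range, we use a set of cells with no short cycles and let the potential fall in several steps.

\begin{lemma}\label{lem:tree}
Let $D$ be a positive integer, and let $d_1,\dots,d_k\ge0$ sum to $1/2$. If
\[
2\sum_{j=1}^kD^jp(d_j)\le\theta,
\]
then there is a $D$-regular bipartite device whose cells form a free set. In particular, $\beta\ge D/2$.
\end{lemma}

\begin{IEEEproof}
For $D=1$, take a single cell. For $D\ge2$, there are finite $D$-regular graphs of arbitrarily large girth~\cite{erdos}. Passing to the bipartite double cover gives a bipartite one of girth at least $2k+2$.

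To read $e=\{u,v\}$, define the depth of a wire as its distance from $\{u,v\}$. By the girth condition, the cells with an end of depth less than $k$ form a tree. Give a wire of depth $j<k$ the potential $\pm(d_{j+1}+\dots+d_k)$, with the positive sign on the side of $u$. Put all other wires at 0. Then $x(e)=1$. For $1\le j\le k$, at most $2D^j$ cells join depths $j-1$ and $j$, and each has voltage $d_j$. All remaining cells have voltage 0.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $\theta>0$. The conclusion of Lemma~\ref{lem:tree} holds for every positive integer $D\le2^h\theta/(2+\theta)$, provided that $h>0$ satisfies
\begin{equation}\label{eq:treecond}
\sum_{j\ge1}t(jh)>\frac12 .
\end{equation}
Condition~(\ref{eq:treecond}) holds whenever $0<h<\frac23\log\nu$.
\end{theorem}

\begin{IEEEproof}
By~(\ref{eq:treecond}), we can choose $k$ and $\lambda<1$ so that the numbers $d_j=\lambda t(jh)$, for $j\le k$, sum to $1/2$. Then $p(d_j)\le2^{-jh}$, and
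\[
2\sum_{j=1}^kD^jp(d_j)\le2\sum_{j\ge1}\left(\frac\theta{2+\theta}\right)^j=\theta .
\]
For the last claim, $t$ is nonincreasing and at most 1, so~(\ref{eq:fubini}) gives $\log\nu\le h+h\sum_{j\ge1}t(jh)$.
\end{IEEEproof}

To encode, place disjoint copies of this graph along the diagonal of an $m\times m$ crossbar, and write one bit in each of their cells. This stores $(1-o(1))Dm$ bits as $m\to\infty$. For $\theta<1$, each bit is recovered by one power measurement.

\begin{corollary}\label{cor:law}
For fixed $\theta>0$, every characteristic satisfies
\[
\nu^{2/3}\lesssim\beta\lesssim\nu^2 .
\]
Thus $\beta<\infty$ if and only if $\int_0^1\log p(v)\,dv>-\infty$. Neither exponent can be improved.
\end{corollary}

\begin{IEEEproof}
The bounds follow from Theorems~\ref{thm:free} and~\ref{thm:lower}, together with $\beta\ge1/2$. For threshold cells with $a=1/2$, Lemma~\ref{lem:tree} with $k=1$ gives $\beta\gtrsim\kappa\asymp\nu^2$. Example~\ref{ex:twostep} in Appendix~\ref{app:devices} shows that $2/3$ cannot be increased.
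\end{IEEEproof}

\subsection{Particular Selectors}

For a specific cell, a schedule chosen by hand can do better than Lemma~\ref{lem:schedule}. Lemma~\ref{lem:walk} also applies to cells that are not symmetric. A \emph{diode cell} with rectification ratio $\kappa\ge1$ dissipates $v^2$ under forward voltage $v$, and $v^2/\kappa$ under reverse voltage $v$. It is read at forward voltage 1. For diodes, the supremum defining $\beta$ includes all orientations of the cells.

\begin{theorem}\label{thm:devices}
Fix $\theta>0$.
\begin{enumerate}
\item Threshold cells with fixed $a$ have $\beta\asymp\kappa^{1/k}$, where $k=\lceil1/(2a)\rceil$.
\item Exponential cells with $\alpha\ge4$ have $\eu^{\alpha/2}\lesssim\beta\lesssim\sqrt\alpha\,\eu^{\alpha/2}$.
\item Power-law cells have $3^q\lesssim\beta\lesssim4^q$.
\item Diode cells have $\beta\asymp\sqrt\kappa$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
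See Appendix~\ref{app:devices}.
\end{IEEEproof}

For exponential cells, the lower bound comes from half-bias, so no other layout or bias improves the number of free cells per wire by more than a factor $O(\sqrt\alpha)$. Power-law cells behave differently. Half-bias limits every degree in a free set to $1+\theta2^q$, and the large-girth scheme gains a factor exponential in $q$.

\section{Conclusions and Future Work}

With ideal wires and cell-by-cell reads, the geometric mean $\nu$ bounds the capacity of a resistive memory for every code, geometry and bias. For $\theta\ge1/2$ and $\nu\ge\eu^2$, threshold cells attain the bound up to a constant factor. For fixed $\theta>0$, the same quantity determines the number of free cells per wire to within a power, for every characteristic.

Several questions remain. Wire resistance is outside our model. Theorem~\ref{thm:joint} does not cover adaptive measurements, floating wires, or separate current readings at each wire. The crossbars required by Theorem~\ref{thm:lower} may be very large, and the best layout for a given size is not known. Finally, for power-law cells we have only placed the exponential growth rate of $\beta$ between 3 and 4.

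\appendices

\section{Proof of Theorem~\ref{thm:devices}}\label{app:devices}

Suppose that $p(v)\ge\gamma v^2$ on $[0,1]$, with $\gamma>0$. Then $t(s)\le(2^{-s}/\gamma)^{1/2}$, and summing a geometric series gives, for $s\ge1$,
\begin{equation}\label{eq:tail}
2\sum_{i\ge0}t(s-1+i)\le10\,(2^{-s}/\gamma)^{1/2}.
\end{equation}
For $h\ge1$, the \emph{basic schedule} has $h_1=h$ and $h_K=1$ for $K\ge2$. Its levels are $s_j=2h+j-2$ for $j\ge2$, so~(\ref{eq:tail}) gives
\begin{equation}\label{eq:basic}
L_K(h_K)\le2t(h-1)+10\cdot2^{-h}\gamma^{-1/2}.
\end{equation}
Since $\beta\ge1/2$, rounding $D$ down to an integer costs only a constant factor in the lower bounds below.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:devices}]
\emph{1) Threshold cells.} In Lemma~\ref{lem:tree}, take $d_j=1/(2k)\le a$. The sneak power is at most $D^k/(2\kappa)$, so any $D\le(2\theta\kappa)^{1/k}$ is allowed.

For the upper bound, put $c=2\log(1/a)$, so that $t(s)\le a$ for $s\ge c$. Let $h=k^{-1}\log\kappa+c'$, where $c'\ge c+1$. Take $h_K=h-c$ for $K<k$ and $h_K=1$ for $K\ge k$. Every argument of $t$ in $L_K(h_K)$ is at least $c$. The terms with $j<k$ therefore sum to at most $2(k-1)a$, which is less than 1.

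Terms with $j\ge k$ occur only when $K\ge k$, and have argument at least $s_k-1+(j-k)$. Since $s_k\ge\log\kappa+c'$, inequality~(\ref{eq:tail}) with $\gamma=1/\kappa$ bounds their sum by $10\cdot2^{-c'/2}$. The schedule is admissible once $c'$ is large in terms of $a$, and Lemma~\ref{lem:admissible} gives $\beta\lesssim\kappa^{1/k}$.

\emph{2) Exponential cells.} We have $2p(1/2)=1/(2\cosh(\alpha/2))\le\eu^{-\alpha/2}$. Lemma~\ref{lem:tree} with $k=1$ allows any $D\le\theta\eu^{\alpha/2}$.

For the upper bound, use the basic schedule with $2^h=22\sqrt\alpha\,\eu^{\alpha/2}$. Since $\alpha\ge4$, and $\sinh y\ge\eu^y/4$ for $y\ge1$,
\[
p\left(\frac12-\frac1\alpha\right)\ge\frac{\eu^{-\alpha/2}}{8\eu}\ge2^{-(h-1)}.
\]
Thus $t(h-1)\le1/2-1/\alpha$. We may take $\gamma=2\alpha\eu^{-\alpha}$, so~(\ref{eq:basic}) is at most $1-2/\alpha+10/(22\sqrt2\,\alpha)<1$.

\emph{3) Power-law cells.} Here $t(s)=2^{-s/q}$. Condition~(\ref{eq:treecond}) holds whenever $2^h<3^q$, which gives the lower bound.

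For the upper bound, take $h=h_1=2q$, $h_2=q\log(7/3)$, and $h_K=q\log(3/2)$ for $K\ge3$. Then $t(s_1)=1/4$, $t(s_2)=1/16$, and $t(s_j)=\frac3{112}(2/3)^{j-3}$ for $j\ge3$. These numbers sum to $11/28$. Hence
\[
L_2(h_2)=\frac14+\frac73\cdot\frac5{16}=\frac{47}{48},
\]
and $L_K(h_K)\le\frac52\cdot\frac{11}{28}=\frac{55}{56}$ for $K\ge3$. The schedule is admissible, so $\beta\le64(1+\theta)4^q$.

\emph{4) Diode cells.} The lower bound is the standard reverse-bias read. The same square root arises in cut sketches for balanced directed graphs~\cite{cen}. In a $D\times D$ crossbar, direct all cells from rows to columns. Put the selected row and the unselected columns at 1, and all other wires at 0. The sneak power is $(D-1)^2/\kappa$, so any $D\le1+\sqrt{\theta\kappa}$ is allowed.

For the upper bound, let $2^h=32\sqrt\kappa$, and suppose that a free set has more than $256(1+\theta)2^hn$ cells. Label each wire a source or a sink uniformly at random. For some labeling, at least a quarter of the cells point from a source to a sink. Keep only these, and pass to a subgraph of minimum degree greater than $64(1+\theta)2^h$. Apply Lemma~\ref{lem:walk} with the basic schedule, letting $w_e(f)$ be the power in $f$ while $e$ is read.

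Traverse the resulting walk from the source of $e$ to its sink. The signed falls in potential sum to 1. The first and last steps, which are $g_1$ and $f_1$ in some order, go from a source to a sink. A positive fall on either is a forward voltage, and so is at most $2^{-(h-1)/2}\le1/4$. On any other edge $f$, the fall is at most $(\kappa w_e(f))^{1/2}$. As in~(\ref{eq:basic}), these falls sum to at most $10\cdot2^{-h}\sqrt\kappa=10/32$. The total is less than 1, a contradiction.
\end{IEEEproof}

\begin{example}\label{ex:twostep}
Fix $\theta$ and $0<a<1/2$. For $\kappa\ge1$, let $p(v)$ equal $v^2/\kappa^2$ for $v\le a$, $v^2/\kappa$ for $a<v<1$, and $v^2$ for $v\ge1$. Then $\nu=\eu^2\kappa^{1+a}$, and we may take $\gamma=\kappa^{-2}$.

Let $2^h=c\kappa$, where $c\ge2/a^2$ and $10/c<1-2a$. Then $t(h-1)\le a$, and~(\ref{eq:basic}) shows that the basic schedule is admissible. Hence $\beta\lesssim\kappa\le\nu^{1/(1+a)}$. Taking $a$ close to $1/2$ and letting $\kappa\to\infty$ rules out every exponent above $2/3$ in the lower bound of Corollary~\ref{cor:law}.
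\end{example}

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

We use importance sampling, as in~\cite{benczur,langberg}. Theorem~\ref{thm:free} supplies the required bound on the total importance.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:joint}]
We may assume $\nu_*<\infty$. Fix a pattern $G$. For $e\in G$, let
\[
\zeta_e=\max_i\frac{p(x^i(e))}{Y_i(G)}\le1 .
\]
Let $i(e)$ attain the maximum, and put $V_e=x^{i(e)}(e)$. Cells with $\zeta_e\le1/N$ contribute at most 1 to $\sum_e\zeta_e$. For the others, both $\zeta_e$ and $p(V_e)$ lie in $(1/N,1]$. Divide these cells into at most $\log^2(2N)$ classes according to the dyadic intervals containing the two numbers.

Consider a class with $\zeta<\zeta_e\le2\zeta$, and let $V$ be the least $V_e$ in it. The bias $x^{i(e)}/V_e$ puts unit voltage on $e$. Under the characteristic $p_V$, its total power on the class, including $e$, is at most
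\[
\frac{P_G(x^{i(e)})}{p(V)}\le\frac{p(V_e)}{\zeta_e\,p(V)}\le\frac2\zeta .
\]
The class is therefore free for $p_V$ with $1+\theta=2/\zeta$. By Theorem~\ref{thm:free}, it has at most $128\nu_*^2n/\zeta$ cells. Summing over classes gives
\begin{equation}\label{eq:total}
\sum_{e\in G}\zeta_e\le1+256\,\nu_*^2\,n\log^2(2N).
\end{equation}

Put $R=3\epsilon^{-2}\ln(8Q)$. Let $\pi_e$ be the least integer power of two that is at least $\min\{1,R\zeta_e+1/N\}$. Keep each $e\in G$ independently with probability $\pi_e$, and set
\[
\widehat Y_i=1+\sum_{e\text{ kept}}p(x^i(e))/\pi_e .
\]
This has mean $Y_i=Y_i(G)$. Each random term lies in $[0,Y_i/R]$, so the variance is at most $Y_i^2/R$. By Bernstein's inequality,
\[
\Pr\bigl(|\widehat Y_i-Y_i|>\epsilon Y_i\bigr)\le2\eu^{-\epsilon^2R/3}=\frac1{4Q}.
\]
With probability at least $1/2$, at most $2\sum_e\pi_e\le4R\sum_e\zeta_e+4$ cells are kept. By~(\ref{eq:total}), some outcome therefore keeps $O(R\nu_*^2n\log^2(2N))$ cells and has $|\widehat Y_i-Y_i|\le\epsilon Y_i$ for every $i$.

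Describe $G$ by the list of kept pairs $(e,\pi_e)$, using $O(\log(2N))$ bits for each pair. The list determines every $\widehat Y_i$, so two patterns with the same list are not distinguishable. Counting lists proves the theorem.
\end{IEEEproof}

\end{document}
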